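# A Simpler Proof of the $O(\sqrt U\,E)$ Bound for Degree-Constrained Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gabow showed that a maximum cardinality degree-constrained subgraph can be found in $O(\sqrt U\,E)$ time and $O(E)$ space, where the graph has $E$ edges and no isolated vertices, and the upper degree bounds sum to $U$. A simpler proof is given. Like the original it relies on the linear-time phase of ordinary cardinality matching. For the time bound the phase is now a black box, and no blossoms appear. Each vertex is replaced by a nonblocking switching network that shrinks as the algorithm proceeds. The space bound follows from two changes to the storage used by a published implementation of the phase.

## 1. Introduction

The degree-constrained subgraph problem asks for a largest set of edges in which each vertex $v$ has degree between given bounds $l_v$ and $u_v$. Tutte's reduction to matching [T] replaces every vertex by a complete bipartite graph, and this can enlarge the input by a polynomial factor. Gabow [G83, Theorems 3.1 and 3.2] avoided the loss, obtaining time $O(\sqrt U E)$ and space $O(E)$, where $U=\sum u_v$.

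Two kinds of proof are known. The original one runs the matching algorithm of Micali and Vazirani [MV] on sparse vertex substitutes. A sparse substitute has room for only one augmenting path. So the proof shows that levels, tenacities and blossoms correspond to those of a larger graph, and then alters the algorithm's deletion rule so that a substitute can be reused. The second kind extends blossom theory to the more general problem. Goldberg and Karzanov [GK] obtain $O(E^{3/2})$ from skew-symmetric flows. Huang and Pettie [HP] come within an inverse Ackermann factor of the bound, and Gabow [G21, G23] attains it using blossoms for $f$-matchings and a new depth-first search.

This paper proves both theorems of [G83] cited above with an unaltered matching phase. (The results of [G83] on arbitrary capacities, weights and shortest paths are not treated.) The proof rests on two observations.

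(1) *Room is cheap.* A substitute with room for about $r^6$ augmenting paths needs only $O(r)$ edges per edge of the graph. A phase on such substitutes either finds many paths or increases the length of a shortest one.

(2) *Much room is needed only briefly.* The value $r$ is needed for only $O(\sqrt U/r^3)$ phases. So the costs form a geometric series as $r$ is repeatedly halved.

Several ingredients are borrowed. Lemmas 2.1 and 2.2 are the arguments of Hopcroft and Karp [HK] and Even and Tarjan [ET], stated for trails. Lemma 2.3, and the plan of rebuilding the substitutes for each phase, come from [G83]. The network and its counting argument adapt those of Clos [Cl] and Cantor [Ca]. Switching networks have replaced Tutte's substitute before: the randomized almost-linear algorithm of [O] uses rearrangeable networks, at a logarithmic cost in size. Our contribution is to use strictly nonblocking networks of decreasing capacity, which loses only a constant factor.

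Section 2 gives definitions and basic facts. Section 3 constructs the substitutes. Section 4 gives the algorithms and their time bounds. Section 5 supplies the implementation in linear space.

## 2. Basic Problems and Augmenting Trails

The graph $G$ has $E$ edges and no isolated vertices. Loops and parallel edges are allowed, each copy counting in $E$. A loop contributes two to the degree. Let $d_v$ be the degree of $v$ in $G$, and $d_M(v)$ its degree in an edge set $M$. Algorithms are deterministic and run on a word RAM.

(i) A *degree-constrained subgraph* (DCS) is an edge set $M$ with $l_v\le d_M(v)\le u_v$ for all $v$, where the bounds are nonnegative integers.

(ii) An *upper degree-constrained subgraph* (UDCS) need only satisfy $d_M(v)\le u_v$.

Replacing $u_v$ by $\min(u_v,d_v)$ changes neither problem. So we assume $u_v\le d_v$ and $1\le U\le 2E$.

Fix a UDCS $M$. Give each vertex $v$ one *port* for every edge end at $v$, and also $u_v-d_M(v)$ *free* ports. The ends of edges outside $M$ are *right* ports. All other ports are *left* ports. Thus $v$ has at most $d_v$ ports on each side. A *turn* at $v$ is an ordered pair of its ports from opposite sides.

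An *augmenting trail* of length $L$ is a sequence of turns
$$(p_0,q_0),\ (p_1,q_1),\ \dots,\ (p_L,q_L)$$
in which all ports are distinct, $p_0$ and $q_L$ are free, and $q_{i-1},p_i$ are the two ends of an edge for $1\le i\le L$. Trails are *disjoint* if they share no port. A *sat* is a shortest augmenting trail. Let $L(M)$ be the length of a sat ($\infty$ if there is none). Let $\delta(M)$ be the size of a maximum UDCS minus $|M|$.

To *augment* along $a$ disjoint trails, take the symmetric difference of $M$ with their edges. At each turn the edge of the right port enters $M$, and the left port is either free or on an edge that leaves $M$. So the result is a UDCS with $|M|+a$ edges, and no degree decreases. The unused free ports serve as its free ports.

**Lemma 2.1.** If $N$ is a UDCS with $|N|=|M|+a$, $a\ge1$, then $a\,L(M)\le|M\oplus N|$. In particular $\delta(M)\le U/L(M)$.

**Proof.** At each vertex $v$, pair the ends of edges of $N-M$ with the ends of edges of $M-N$ as far as possible. At most $u_v-d_M(v)$ ends from $N-M$ remain. Pair them with distinct free ports.

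The pairs link the edges of $M\oplus N$ into disjoint alternating trails, some of them closed. A trail with more edges from $N$ than from $M$ has exactly one more, and it ends at two free ports. So at least $a$ of the trails are augmenting. For the second claim take $N$ maximum and note $|M|+|N|\le U$. ∎

**Lemma 2.2.** Suppose $M$ is not maximum, and $M'$ results from augmenting along a set $\mathcal P$ of disjoint sats. Then $L(M')\ge L(M)$. The inequality is strict if no sat of $M$ is disjoint from $\mathcal P$.

**Proof.** Put $L=L(M)$ and $a=|\mathcal P|$. Let $Q$ be an augmenting trail of $M'$, of length $L'$, sharing $k$ edges with $\mathcal P$. Lemma 2.1 for $N=M'\oplus Q$ gives
$$(a+1)L\le aL+L'-2k .$$
So $L'\ge L$. If $L'=L$ then $k=0$, and $Q$ is a sat of $M$ disjoint from $\mathcal P$. ∎

**Lemma 2.3.** A sat makes at most two turns at any vertex.

**Proof.** Among three turns at a vertex there are two, $(p_i,q_i)$ and $(p_j,q_j)$ with $i<j$, that have $p_i$ and $p_j$ on the same side. Replacing turns $i,\dots,j$ by the single turn $(p_i,q_j)$ gives a shorter augmenting trail. ∎

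We close with the result on ordinary matching that we assume, as [G83] does. It is due to Micali and Vazirani [MV]. Other algorithms and proofs are in [GT, G17, MN].

**Phase Theorem.** Given a matching on a graph with $n$ vertices and $m$ edges, a maximal set of vertex-disjoint shortest augmenting paths can be found in $O(n+m)$ time.

We call this computation a *phase*.

## 3. Nonblocking Substitutes

This section uses one phase to augment a UDCS $M$. Fix an integer $r\ge1$.

We first build a directed network on the ports of each vertex $v$. Put
$$\rho=\min\big(r,\lceil d_v^{1/6}\rceil\big),$$
and number the ports on each side $0,1,2,\dots$. The *middle nodes* are the integers $z$ with $0\le z<12\rho^6$. For a port $p$ with number $i$, a middle node $z$, and $1\le j\le5$, define the node
$$p_j(z)=\big(\text{side of }p,\ \ j,\ \ \lfloor i/\rho^j\rfloor,\ \ z\bmod 12\rho^j\big).$$
Equal tuples denote the same node. The network is the union of the paths
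$$p,\ p_1(z),\ \dots,\ p_5(z),\ z$$
over all $p$ and $z$. Such a path is directed toward $z$ if $p$ is a left port and away from $z$ otherwise.

The paths from a left port $p$ to $z$ and from $z$ to a right port $q$ together form a *route*. It has 11 nodes besides its two ports. Every directed path from a left port to a right port is a route, since its ports determine the third coordinates of its nodes and its middle node determines the fourth.

For a given side and a given $j$ there are at most $12\rho^j\lceil d_v/\rho^j\rceil\le12(d_v+\rho^6)$ nodes. Since $\rho^6\le64d_v$, the network has $O(d_v)$ nodes. Say that an arc is *owned* by its end farther from the middle. A port owns $12\rho$ arcs and a node owns at most $\rho$. So there are $O(rd_v)$ arcs.

**Lemma 3.1.** Let at most $\rho^6$ disjoint routes be given. A left port $p$ and a right port $q$ that lie on none of them can be joined by a route disjoint from all of them.

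**Proof.** Choose $z$ uniformly at random. Then $p_j(z)$ is uniform over a set of $12\rho^j$ nodes. A given route contains at most one node of this set, and only if its left port has the same value $\lfloor i/\rho^j\rfloor$ as $p$. At most $\rho^j$ ports have this value. So $p_j(z)$ is occupied with probability at most $1/12$. The same holds for $q_j(z)$. It also holds for $z$, since there are at most $\rho^6$ routes. Hence with probability at least $1/12$ all 11 nodes are unoccupied. ∎

Now we form a matched graph $G_r$. Its vertices are the ports of $G$, together with two vertices $x^-,x^+$ for every network node $x$. Write $p^+=p$ for a left port and $q^-=q$ for a right port.

(i) The matched edges are the edges $x^-x^+$ and, for *every* edge of $G$, an edge joining its two ports.

(ii) The unmatched edges are the edges $x^+y^-$, one for each arc $x\to y$.

The graph $G_r$ has $O(E)$ vertices and $O(rE)$ edges. Its unmatched vertices are the free ports.

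An augmenting path that leaves a left port on an unmatched edge must follow arcs forward until it reaches a right port. From a right port it must follow arcs backward to a left port. Either way it traverses a route, using 23 edges. So the augmenting paths of $G_r$ are exactly the augmenting trails of $M$ with their turns replaced by disjoint routes. If the trail has length $L$, the path has length $24L+23$.

A *round* with parameter $r$ constructs $G_r$, executes a phase on it, and augments $M$ along the trails of the paths found. It takes $O(rE)$ time.

**Lemma 3.2.** Suppose $M$ is not maximum. A round enlarges $M$ and does not decrease $L(M)$. Either it adds at least $r^6/2$ to $|M|$, or it increases $L(M)$.

**Proof.** Let $\mathcal S$ be any set of $a<r^6/2$ vertex-disjoint augmenting paths of $G_r$ whose trails are sats. Let $Q$ be a sat disjoint from those trails. We claim that $Q$ is the trail of an augmenting path disjoint from $\mathcal S$.

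Choose routes for the turns of $Q$ one at a time. When a turn at $v$ is reached, at most $2a+1\le r^6$ routes are present at $v$, by Lemma 2.3. There are also at most $d_v$ of them, since their left ports are distinct. So there are at most $\rho^6$, and Lemma 3.1 supplies the next route. This proves the claim.

Taking $\mathcal S=\emptyset$ shows that every sat is the trail of an augmenting path. Hence the phase finds at least one path, and the trails of its paths are disjoint sats. Now let $\mathcal S$ be the set found by the phase. If $|\mathcal S|<r^6/2$, the claim and the maximality of $\mathcal S$ show that no sat is disjoint from its trails. Lemma 2.2 gives both assertions about $L(M)$. ∎

## 4. Maximum Cardinality Problems

This section solves the UDCS problem and then the DCS problem. We allow $O(r^2E)$ time for a round. This covers the direct implementation above, and also the implementation in $O(E)$ space given in Section 5.

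The UDCS algorithm starts from an arbitrary UDCS $M$.

**Step 1.** Put $s=\lceil\sqrt U\,\rceil$. Let $R$ be the largest power of two with $R^3\le s$.

**Step 2.** For $r=R,R/2,\dots,1$, execute *stage $r$*, which consists of $17\lceil s/r^3\rceil$ rounds with parameter $r$.

**Step 3.** Execute $s$ rounds with parameter 1.

**Lemma 4.1.** Stage $r$ ends with $\delta(M)\le sr^3$.

**Proof.** The stage begins with $\delta(M)\le8sr^3$. For $r=R$ this holds because $\delta(M)\le s^2$ and $s<8R^3$. For smaller $r$ it holds by induction.

Put $K=\lceil s/r^3\rceil$. We may assume that $M$ is still not maximum when the stage ends. At most $8sr^3/(r^6/2)\le16K$ rounds add $r^6/2$ or more to $|M|$. By Lemma 3.2, at least $K$ rounds increase $L(M)$ and none decreases it. So the stage ends with $L(M)\ge K$. Lemma 2.1 gives $\delta(M)\le s^2/K\le sr^3$. ∎

**Theorem 4.1.** A maximum cardinality UDCS can be found in $O(\sqrt U\,E)$ time and $O(E)$ space.

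**Proof.** Step 2 ends with $\delta(M)\le s$. Each round of Step 3 enlarges $M$ unless it is maximum. So the final $M$ is maximum.

Stage $r$ has at most $34s/r^3$ rounds and hence takes $O(sE/r)$ time. These times sum to $O(sE)$, which also bounds Step 3. The space is that of one round, which is $O(E)$ by Lemma 5.1 below. ∎

Now consider lower bounds. Assume $l_v\le u_v$ for all $v$, since otherwise there is no DCS. As in [G83], we find one feasible subgraph and then augment it. For feasibility we use the standard device of one extra vertex (see, e.g., [G18]).

Form $G^*$ from $G$ by adding a vertex $w$ with upper bound $U$, together with $U$ loops at $w$ and $u_v-l_v$ edges $vw$ for each $v$. Call a UDCS of $G^*$ *complete* if every degree equals its upper bound.

The edges of $G$ in a complete UDCS form a DCS, because at most $u_v-l_v$ of its edges at $v$ lead to $w$. Conversely, any DCS $H$ extends to a complete UDCS. Add $u_v-d_H(v)$ edges $vw$ for each $v$, which is $U-2|H|$ edges in all, and add $|H|$ loops at $w$.

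**Theorem 4.2.** A maximum cardinality DCS can be found, or shown not to exist, in $O(\sqrt U\,E)$ time and $O(E)$ space.

**Proof.** Find a maximum UDCS of $G^*$. If it is not complete, there is no DCS. Otherwise it yields a DCS $H$. Run the UDCS algorithm on $G$ starting from $H$. Since no degree decreases, the result is a DCS. It is a maximum UDCS, and therefore a maximum DCS.

The graph $G^*$ has at most $5E$ edges and its upper bounds sum to $2U$. So Theorem 4.1 gives the time and space bounds. ∎

## 5. Linear Space

The graph $G_r$ has only $O(E)$ vertices, so it suffices to avoid storing its edges. We keep the ports in arrays and index the nodes by their coordinates. The neighbors of a vertex can then be generated by arithmetic, in $O(1)$ time each. Each unmatched edge is owned by one of its ends, as in Section 3, and no vertex owns more than $12r$ edges.

We use the implementation of a phase in [G17, Sections 3–5]. It consists of a search of Edmonds' algorithm followed by a depth-first search. (See [MN] for a correction to the description of the latter; we do not change the logic of either search.) Besides its input, it stores $O(n)$ words and the following two structures.

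(a) *A queue of edges.* The first search labels each vertex unreached, inner or outer. A label changes at most twice, and blossoms are only merged. Call an unmatched edge *live* if one end is outer and the other is either unreached or outer in a different blossom. A live edge has an integer *key*, the total dual adjustment at which it becomes tight. Liveness and keys are computed from data at the two ends in $O(1)$ amortized time. A key stays fixed while the labels of the ends do.

Each of the $O(n)$ steps of the search takes a live edge of smallest key from an array of buckets. The smallest key never decreases, and the search may stop once it exceeds $n/2$.

(b) *A contracted graph.* Its vertices are the classes of a partition computed by the first search. Its edges are those that pass a constant-time test on data stored at their ends. The depth-first search reads each of its adjacency lists at most once, in order.

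**Lemma 5.1.** A round can be executed in $O(r^2E)$ time and $O(E)$ space.

**Proof.** Here $n=O(E)$ and $m=O(rE)$. We dispose of the two structures in turn.

For (a), keep vertices in the buckets instead of edges. To *file* a vertex $x$, examine the edges it owns and move $x$ to the bucket of the smallest live key among them. Remove $x$ from the queue if it has no live key at most $n/2$. Filing takes $O(r)$ time. File every vertex at the start. After each step, for each vertex whose label changed, file the owners of all its unmatched edges. This makes $O(n+m)$ filings.

Only a label change can make an edge live or alter its key. So the bucket of $x$ is always a lower bound on the keys of the live edges it owns.

To select an edge, look at a vertex $x$ in the first nonempty bucket, say bucket $t$. If $x$ owns a live edge of key $t$, that edge has smallest key and we return it. Otherwise file $x$ and try again. In this case the edge that placed $x$ in bucket $t$ has ceased to be live with no label change at its ends. So its ends have entered a common blossom, which happens only once per edge. Thus there are $O(n+m)$ attempts in all. The queue uses $O(n)$ space and $O(r(n+m))=O(r^2E)$ time.

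For (b), store only the list of members of each class. To read the adjacency list of a class, generate the edges of its members and skip those that fail the test. A position in such a list takes $O(1)$ words. Each list is read at most once, so the time is $O(n+m)$ and the space is $O(n)$. ∎
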